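\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\nr}[1]{\left\|#1\right\|}
\newcommand{\ns}[1]{\left\|#1\right\|_S}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigo}{\mathcal{O}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\foot}{foot}

\begin{document}
\title{The cost of safeguarding Anderson acceleration\\
for contractive and noncontractive operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The one-step theory of Anderson acceleration due to Pollock and Rebholz needs a lower
bound $c_s$ on the direction sines of the least-squares columns, and enforces it by
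discarding columns. This paper shows how small $c_s$ must be for the resulting method to
work. If $\kappa<1$ and $c_s^2+\kappa^2>1$, the undamped method can reproduce the plain
fixed-point iteration, at every depth, on a symmetric linear contraction of norm $\kappa$.
It is almost as slow, from an open set of initial iterates, for every smooth operator whose
Jacobian at the solution is symmetric with simple extreme eigenvalues $\pm\kappa$. The
condition is sharp: if $c_s^2+\kappa^2<1$, unlimited depth improves the asymptotic factor
$\kappa$ uniformly over linear contractions. Among noncontractive operators, every $c_s>0$
causes divergence on a planar linear problem that is solved in three steps without the
safeguard. For definite linear problems, with unlimited depth and columns selected afresh
at each step, the largest threshold that guarantees convergence is located within a factor
of two in terms of one scaled parameter. A finite-depth bound with the same scaling is
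proved, locally, for strongly monotone nonlinear problems whose fixed-point Jacobian has
only a few singular values that are not small.
\end{abstract}

\section{Introduction}

Anderson acceleration (AA) \cite{And} replaces each step of a fixed-point iteration by a
combination of recent steps, with weights given by a least-squares problem. The columns of
that problem are differences of consecutive residuals, and their number is called the
depth. The method is widely used for discretized partial differential equations and in
electronic structure calculations; see the survey \cite{Saad}.

For linear problems, AA with unlimited depth is essentially equivalent to GMRES
\cite{WN}. Local convergence for contractions was proved in \cite{TK} under a bound on the
coefficients, and the role of the optimization gain $\theta_k\le1$ was identified in
\cite{EPRX}. Pollock and Rebholz \cite{PR} showed that an undamped step multiplies the
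residual by at most $\theta_k\kappa$, up to higher order terms, where the Lipschitz
constant $\kappa$ of the operator may exceed one. Their hypothesis is that each column has
direction sine at least $c_s$ with the span of the newer ones. They enforce it by a
safeguard that removes offending columns, with $c_s=0.25$ in their tests. In \cite{PRf}
they report good results for $c_s$ between $0.1$ and $1/\sqrt2$, and observe that too large
a value can reduce the method to depth one. A related angle test, which restarts the method
instead, goes back to \cite{GS} and is analyzed in \cite{CDLS}. For AA without the
safeguard, improvements on the fixed-point rate are established in \cite{GLZ,LZ}, and the
Lipschitz constants that ensure global convergence are found in \cite{QLD}.

In the bounds of \cite{PR}, the threshold $c_s$ appears only in the higher order terms,
where a larger value is better. The gain is left unestimated. The natural way to improve
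those bounds is therefore to prove that sufficient depth makes the gain small. This paper
shows that the safeguard itself limits any such improvement, in the following ways.

First, let $\kappa<1$ and $c_s^2+\kappa^2>1$. Then the undamped safeguarded method can have
$\theta_k=1$ at every step, whatever the depth, on a symmetric linear contraction
(Theorem~\ref{thm:picard}). If the extreme eigenvalues of a symmetric Jacobian are simple
and equal to $\pm\kappa$, the loss persists on an open set of initial iterates, for
nonlinear operators too (Theorem~\ref{thm:open}). If instead $c_s^2+\kappa^2<1$, unlimited
depth gives an asymptotic factor uniformly below $\kappa$ on linear contractions
(Theorem~\ref{thm:sharp}).

Second, for every $c_s>0$ there is a noncontractive linear problem in the plane on which
the safeguarded method diverges at every depth, from every initial iterate other than the
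solution (Theorem~\ref{thm:div}). Let $\sigma$ be the nondegeneracy constant of \cite{PR}.
For linear problems, unlimited depth and constant damping in $[1/2,1]$, a safe threshold
depending only on $\kappa$ and $\sigma$ exists if $\kappa^2<1+\sigma^2$, and none exists if
$\kappa^2>1+\sigma^2$ (Corollary~\ref{cor:dich}).

Third, both failures are governed by $\tau=Lc_s/\sqrt\delta$. Here $L$ is the norm of the
iteration matrix, and $\delta>0$ is the distance of its real numerical range from one. For
linear problems, with unlimited depth and columns selected afresh at each step, convergence
holds for $\tau<1/2$ (Theorem~\ref{thm:tau}) and can fail for every $\tau>1$. With the same
selection rule, a small $\tau$ and a depth of order $\log(1/\delta)$ give a factor
independent of $\delta$ and of the dimension. This last result is for undamped, strongly
monotone problems with few singular values that are not small, and it is local in the
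nonlinear case (Theorem~\ref{thm:finite}).

The counterexamples are trajectories of depth one from which the safeguard prevents any
escape. That depth one may fail to accelerate is not new: opposite extreme eigenvalues are
the exceptional case of \cite{GLZ}, and periodic planar behavior of the restarted method is
studied in \cite{KDS}. The contribution here is that these failures survive at every depth,
together with the thresholds at which they disappear.

Sections~\ref{sec:prelim} and \ref{sec:resid} give the algorithm and the relations used
throughout. The lower bounds are proved in Section~\ref{sec:con} for contractive operators
and in Section~\ref{sec:non} for noncontractive ones. Section~\ref{sec:small} contains the
converse results and their practical meaning, and Section~\ref{sec:ex} gives two concrete
examples. A technical lemma is proved in the appendix.

\section{Problem setting and preliminaries}\label{sec:prelim}

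Let $\R^n$ carry an inner product $(\cdot\,,\cdot)$ with norm $\nr{\cdot}$. Given
$g:\R^n\to\R^n$, set $f(x)=g(x)-x$. The following is assumed throughout.

\begin{assumption}\label{a:g}
The operator $g$ has a fixed point $x^*$ and a Lipschitz derivative near $x^*$, and
$J=f'(x^*)$ is invertible.
\end{assumption}

The problem is called linear if $g$ is affine. A linear problem has constants
$(\kappa,\sigma)$ if $\nr{g'}\le\kappa$ and $\nr{Jz}\ge\sigma\nr z$ for all $z$, where
$\sigma>0$. Such a problem satisfies Assumptions 2.1 and 2.3 of \cite{PR}. Write
\[
w_{k+1}=f(x_k),\qquad e_k=x_k-x_{k-1},\qquad v_k=w_{k+1}-w_k .
\]

\begin{alg}[Safeguarded AA]\label{alg}
Fix a depth $1\le m\le\infty$, a damping factor $0<\beta\le1$ and a threshold $0<c_s<1$.
Choose $x_0$ and set $x_1=x_0+w_1$. At stage $k=1,2,\ldots$:\\
\indent [a.] Choose a set $I_k$ of column indices by one of the two rules below.\\
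\indent [b.] Find real $\gamma_j$ minimizing the norm of
$r_k=w_{k+1}-\sum_{j\in I_k}\gamma_jv_j$.\\
\indent [c.] Set $x_{k+1}=x_k-\sum_{j\in I_k}\gamma_je_j+\beta r_k$.
\end{alg}

As in \cite{PR}, the first step is not damped. Zero columns are ignored, and the newest
nonzero candidate is always kept. The two rules are as follows.
\begin{itemize}
\item \emph{Selection.} The candidates are the $v_j$ with $k-m<j\le k$ and $j\ge1$. They
are examined from newest to oldest. A candidate is kept if its direction sine with the span
of those already kept is at least $c_s$.
\item \emph{Deletion.} The candidates are the $m$ newest among $v_k$ and the columns kept
at stage $k-1$. A candidate is kept if its direction sine with the span of all newer
candidates is at least $c_s$.
\end{itemize}
Selection is the safeguard of \cite[Section 5.1.3]{PR}, applied afresh at each stage with
the factorization updated after each removal. Deletion is the angle filter of \cite{PRf}.
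A statement that names neither rule holds for both.

The gain is $\theta_{k+1}=\nr{r_k}/\nr{w_{k+1}}$, and the asymptotic factor of a run is
$\rho=\limsup_k\nr{w_k}^{1/k}$. For $m=1$ the safeguard is inactive and
$r_k=\foot(w_k,w_{k+1})$, where $\foot(y,z)$ denotes the point of least norm on the line
through $y\ne z$. All of the lower bounds use the next observation.

\begin{lemma}\label{lem:collapse}
Suppose the run of depth one from $x_0$ has nonzero columns, and $|\sin(v_i,v_j)|<c_s$
whenever $|i-j|<m$. Then the safeguarded run of depth $m$ from $x_0$ coincides with it.
\end{lemma}

\begin{proof}
Suppose the runs agree through $x_k$. Each candidate older than $v_k$ is tested against a
subspace containing $v_k$, so it is rejected. Hence $I_k=\{k\}$, and the runs agree at
$x_{k+1}$.
\end{proof}

\begin{remark}
The proof applies to any rule that keeps $v_k$ and tests the older candidates against
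subspaces containing it. In particular, the lower bounds remain valid if the length filter
of \cite{PRf} is added.
\end{remark}

\section{Relations between residuals and columns}\label{sec:resid}

The vector $r_k$ is orthogonal to the kept columns and to $v_k$. Therefore
\begin{align}\label{eq:ls}
(r_k,w_{k+1})=(r_k,w_k)=\nr{r_k}^2 .
\end{align}
Under selection, a rejected column $v_j$ lies within $c_s\nr{v_j}$ of the span of the kept
ones, so also
\begin{align}\label{eq:near}
|(r_k,v_j)|\le c_s\nr{r_k}\nr{v_j},\qquad k-m<j\le k .
\end{align}
Define
\[
M=I+\beta J,\qquad L=\nr M,\qquad S=I-\tfrac12(M+M^\top),\qquad d_k=r_k-r_{k-1}.
\]
For a linear problem, $v_j=Je_j$. Step [c.] and \eqref{eq:ls} then give
\begin{align}\label{eq:lin}
w_{k+2}=Mr_k,\qquad (r_k,v_{k+1})=-(r_k,Sr_k),\qquad v_{k+1}=Md_k,
\end{align}
where the last identity is for $k\ge2$. In particular, $r_k=0$ implies $x_{k+1}=x^*$.
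Since $\nr{r_k}\le\nr{w_{k+1}}\le L\nr{r_{k-1}}$, the factor $\rho$ may also be computed
from the $r_k$.

For nonlinear problems, a crude form of the expansion in \cite{PR} is enough.

\begin{lemma}\label{lem:exp}
Let $m<\infty$. There are $C,R_0>0$, depending on $g$, $m$ and $c_s$, with the following
property. If the iterates used at stage $k$ lie within $R\le R_0$ of $x^*$, then
\[
\nr{e_{k+1}}\le C\nr{w_{k+1}},\qquad \nr{w_{k+2}-Mr_k}\le CR\nr{w_{k+1}} .
\]
\end{lemma}

\begin{proof}
Scaled to unit length, the kept columns span a parallelepiped of volume at least
$c_s^{m-1}$. Each of them is therefore at distance at least $c_s^{m-1}$ from the span of the
others. As $\nr{\sum\gamma_jv_j}\le\nr{w_{k+1}}$, it follows that
$|\gamma_j|\nr{v_j}\le c_s^{1-m}\nr{w_{k+1}}$. By Assumption~\ref{a:g},
$v_j=Je_j+\bigo(R\nr{e_j})$, so $\nr{e_j}=\bigo(\nr{v_j})$ for small $R$. This proves the
first bound, and shows $\nr{x_{k+1}-x^*}=\bigo(R)$. Consequently
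\[
w_{k+2}=w_{k+1}+Je_{k+1}+\bigo(R\nr{w_{k+1}})
=w_{k+1}-\sum\gamma_jv_j+\beta Jr_k+\bigo(R\nr{w_{k+1}}),
\]
which is the second bound.
\end{proof}

\section{Loss of acceleration for contractive operators}\label{sec:con}

In this section $\beta=1$, and $M=g'(x^*)$ is symmetric with largest eigenvalue
$\kappa\in(0,1)$ and smallest eigenvalue $-\kappa$. Let $\Pi$ be the plane spanned by an
eigenvector of each. It is identified with $\C$ in such a way that $Mz=\kappa\bar z$.
Define $\vartheta\in(0,\pi/4)$ by $\cos2\vartheta=\kappa$.

\begin{theorem}\label{thm:picard}
Let the problem be linear, let $c_s^2+\kappa^2>1$, and choose $x_0$ so that
$w_1=e^{i\vartheta}$. Then at every depth $1\le m\le\infty$, and for all $k\ge1$,
\[
x_{k+1}=g(x_k),\qquad \theta_{k+1}=1,\qquad \nr{w_{k+1}}=\kappa^k .
\]
Without the safeguard, any depth $m\ge2$ gives $x_3=x^*$.
\end{theorem}

\begin{proof}
The residuals of the fixed-point iteration are $w_k=\kappa^{k-1}e^{\pm i\vartheta}$, with
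alternating signs. Thus
$(w_{k+1},w_k)=\nr{w_{k+1}}\nr{w_k}\cos2\vartheta=\nr{w_{k+1}}^2$, that is,
$v_k\perp w_{k+1}$. So the run of depth one is the fixed-point iteration. Its columns lie on
the two lines orthogonal to $e^{\pm i\vartheta}$. The direction sine between these lines is
$\sqrt{1-\kappa^2}<c_s$, and Lemma~\ref{lem:collapse} applies. Without the safeguard, $v_1$
and $v_2$ span $\Pi$, so $r_2=0$.
\end{proof}

This trajectory is next shown to be stable. The reason is that depth one is exactly
solvable in $\Pi$.

\begin{lemma}\label{lem:period}
Let $w_1,w_2\in\Pi$ be arbitrary, and set $r_k=\foot(w_k,w_{k+1})$ and
$w_{k+2}=\kappa\bar r_k$ for $k\ge1$. As long as the $w_k$ are nonzero and consecutive ones
are distinct, $w_{k+4}=cw_k$ for $k\ge3$, with $c>0$ independent of $k$.
\end{lemma}

\begin{proof}
For $y\ne z$ and $r\ne0$ in $\C$,
\begin{align}\label{eq:foot}
r=\foot(y,z)\quad\Longleftrightarrow\quad \re(y/r)=\re(z/r)=1 .
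\end{align}
Since $\re(w_k/r_{k-1})=\re(w_k/r_k)=1$, this gives
$\foot(r_{k-1},r_k)=r_{k-1}r_k/w_k$. The map $z\mapsto\kappa\bar z$ is a linear similarity,
so it commutes with $\foot$. Hence for $k\ge3$,
\[
r_{k+1}=\kappa\,\bar r_{k-1}\bar r_k/\bar w_k=\bar r_{k-1}\bar r_k/r_{k-2}.
\]
Taking moduli shows that $c=|r_k/r_{k-2}|^2$ is independent of $k$. Using the formula twice
gives $r_{k+2}=\bar r_k\bar r_{k+1}/r_{k-1}=|r_k|^2/\bar r_{k-2}=c\,r_{k-2}$. Now apply $M$.
\end{proof}

\begin{theorem}\label{thm:open}
Let $g$ be possibly nonlinear. Suppose the extreme eigenvalues $\pm\kappa$ of the symmetric
matrix $M$ are simple, and $c_s^2+\kappa^2>1$. For each $\eps>0$ there are a nonempty open
cone $\mathcal K\subset\R^n\setminus\{0\}$ and $R>0$ with the following property. If
$x_0-x^*\in\mathcal K$ and $\nr{x_0-x^*}<R$, then at every depth $1\le m\le\infty$, and for
all $k\ge1$,
\[
I_k=\{k\},\qquad \theta_{k+1}\ge1-\eps,\qquad \nr{w_{k+1}}\ge(\kappa-\eps)\nr{w_k}.
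\]
\end{theorem}

\begin{proof}
Consider the map $[y,z]\mapsto[z,M\foot(y,z)]$ on pairs of vectors in $\R^n$. Let $\Phi$ be
its fourth iterate, followed by division by the norm of the first component. Then $\Phi$ is
smooth near $P_*=[e^{i\vartheta},\kappa e^{-i\vartheta}]$, and $\Phi(P_*)=P_*$. For
$P=[y,z]$ set
\[
Y(P)=\max\{\|y^\perp\|,\ \|z^\perp\|/\kappa\},
\]
where $\perp$ marks the component orthogonal to $\Pi$. By Lemma~\ref{lem:period}, the map
$\Phi\circ\Phi-\Phi$ vanishes on pairs in $\Pi\times\Pi$ near $P_*$. It is Lipschitz there
as a function on $\R^{2n}$, so
\begin{align}\label{eq:idem}
\nr{\Phi(\Phi(P))-\Phi(P)}\le CY(P)\qquad\text{near }P_* .
\end{align}

The orthogonal part of $\Phi(P)$ is obtained from that of $P$ by a linear map. This map
depends continuously on $P$, through the four optimization coefficients and the
normalization. At $P_*$ the coefficients vanish, and the map is
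$[y^\perp,z^\perp]\mapsto\kappa^{-4}[M^3z^\perp,M^4z^\perp]$. The norm of $M$ on $\Pi^\perp$
is less than $\kappa$. Hence there is $q\in(\kappa^4,1)$ such that
\begin{align}\label{eq:trans}
Y(\Phi(P))\le qY(P)\qquad\text{near }P_* .
\end{align}

Now take the run of depth one for $g$, and let
\[
R_j=\nr{w_{4j+1}},\qquad P_j=[w_{4j+1},w_{4j+2}]/R_j .
\]
Near $x^*$, the quantities $\nr{x-x^*}$ and $\nr{f(x)}$ are comparable. Fix a small ball $U$
about $P_*$. If $P_j\in U$ and $x_{4j},x_{4j+1}$ are close enough to $x^*$, four
applications of Lemma~\ref{lem:exp} show that the next four iterates are within
$\bigo(R_j)$ of $x^*$, and
\[
P_{j+1}=\Phi(P_j)+\bigo(R_j),\qquad R_{j+1}\le qR_j .
\]
By \eqref{eq:idem} and \eqref{eq:trans}, as long as $P_0,\ldots,P_{j+1}\in U$,
\[
Y(P_{j+1})\le qY(P_j)+CR_j,\qquad \nr{P_{j+2}-P_{j+1}}\le C\big(Y(P_j)+R_j\big).
\]
Also, $Y(P_0)$ and $\nr{P_1-P_*}$ are $\bigo(\nr{P_0-P_*}+R_0)$. Summing gives
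\[
\nr{P_{j+2}-P_*}\le C'\big(\nr{P_0-P_*}+R_0\big),
\]
with $C'$ independent of $j$. If the right-hand side is small enough, induction shows that
the sequence never leaves $U$.

Since $w_2=Mw_1+\bigo(\nr{w_1}^2)$, the right-hand side is as small as desired when
$x_0-x^*$ is short and its direction is close to that of $J^{-1}e^{i\vartheta}$. All gains,
residual ratios and column directions are then uniformly close to those in
Theorem~\ref{thm:picard}. In particular, all direction sines between columns are below
$c_s$, and Lemma~\ref{lem:collapse} completes the proof.
\end{proof}

\section{Loss of convergence for noncontractive operators}\label{sec:non}

Identify $\R^2$ with $\C$, keeping the optimization coefficients real, and let
\begin{align}\label{eq:hopf}
g(x)=(1+\lambda)x,\qquad \lambda=\xi+i\zeta,\qquad \zeta>0 .
\end{align}
This problem has constants $(|1+\lambda|,|\lambda|)$, and $J$ has condition number one. The
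matrix $M$ is multiplication by $\mu=1+\beta\lambda=a+ib$.

\begin{lemma}\label{lem:hopf}
Let $\xi>0$, and suppose
\begin{align}\label{eq:tune}
(1-\beta)\zeta+\frac{\xi(1+\xi)}{\zeta}=D,\qquad\text{where}\quad
D=\sqrt{(a-1)(1+b^2/a)} .
\end{align}
Then the run of depth one from any $x_0\ne0$ satisfies $w_{k+2}=aw_k$ for $k\ge2$. Its
columns are nonzero, and alternate between two lines whose direction sine is
$\sqrt{a(a-1)}/|\mu|$.
\end{lemma}

\begin{proof}
Let $\omega_k=b+D$ for odd $k$, and $\omega_k=b-D$ for even $k$. The definition of $D$ gives
\begin{align}\label{eq:omega}
(1+i\omega_{k-1})(1+i\omega_k)=\mu^2/a,\qquad
(a\omega_k-b)^2=a(a-1)(1+\omega_k^2)>0 .
\end{align}
Starting from $w_2=(1+\lambda)w_1$, define $r_k=w_{k+1}/(1+i\omega_k)$ and
$w_{k+2}=\mu r_k$. To see that this is the run of depth one, it suffices to verify
\eqref{eq:foot} for $w_k$, $w_{k+1}$ and $r_k$.

Clearly $\re(w_{k+1}/r_k)=1$. For $k\ge2$, \eqref{eq:omega} gives $w_k/r_k=\mu/a$, which
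has real part one, and $v_k/r_k=i(\omega_k-b/a)\ne0$. For $k=1$, $v_1=\lambda w_1\neq0$, and
\eqref{eq:tune} states that $\omega_1\zeta=\zeta^2+\xi(1+\xi)$. Therefore
\[
\re\frac{w_1}{r_1}=\re\frac{1+i\omega_1}{1+\lambda}
=\frac{1+\xi+\omega_1\zeta}{|1+\lambda|^2}=1 .
\]

The first identity in \eqref{eq:omega} now yields $w_{k+2}=aw_k$ for $k\ge2$, and
$r_{k+2}=ar_k$ for $k\ge1$. As $v_k\perp r_k$, the columns lie on two lines. The angle
between them is the argument of $r_1/r_2=(1+i\omega_2)/\mu$. Its squared sine is
$(a\omega_2-b)^2/(|\mu|^2(1+\omega_2^2))=a(a-1)/|\mu|^2$.
\end{proof}

\begin{theorem}\label{thm:div}
Let $0<c_s<1$. In each case below there is a problem \eqref{eq:hopf} for which the residuals
of Algorithm~\ref{alg} grow geometrically from every $x_0\ne0$, although without the
safeguard any depth $m\ge2$ gives $x_3=0$.
\begin{enumerate}
\item With $\beta=1$, for all depths $1\le m\le\infty$ at once, and with $\nr{g'}$
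arbitrarily close to one.
\item With any prescribed constants satisfying $\kappa^2>1+\sigma^2$, for all depths at
once, and for some $\beta$ in any prescribed interval $(\beta_0,1)$, $0<\beta_0<1$.
\item With $\beta=1$, for any prescribed finite depth, and with $S$ positive definite.
\end{enumerate}
\end{theorem}

\begin{remark}
In the first two cases $\xi$ is small and positive, so $x^*$ is a steady state of
$\dot x=f(x)$ just beyond a Hopf bifurcation. In the third, the steady state is stable, and
a sufficiently damped fixed-point iteration converges.
\end{remark}

\begin{proof}
The direction sine in Lemma~\ref{lem:hopf} is positive and less than $\sqrt\xi$, and
$a>1$. By Lemma~\ref{lem:collapse}, the first two cases follow once \eqref{eq:tune} is
solved with $0<\xi<c_s^2$.

For the first case, take $\beta=1$ and $\zeta^2=\xi(1+\xi)$. Both sides of \eqref{eq:tune}
equal $\zeta$, and $\lambda\to0$ as $\xi\to0$.

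For the second, take $\zeta=\sigma$, and $\xi$ so small that $|1+\lambda|\le\kappa$. At
$\beta=1$, the left side of \eqref{eq:tune} is $\bigo(\xi)$ while $D\ge\sqrt\xi$. At
$\beta=\beta_0$, the left side exceeds $(1-\beta_0)\sigma$ while $D=\bigo(\sqrt\xi)$. For
small $\xi$, equality thus holds at some intermediate $\beta$.

For the third, take $\xi=-\zeta^2/3$ with $0<\zeta<c_s/(2m)$. At depth one,
$r_1=-i\zeta w_1/\bar\lambda$. Then $w_3=\mu r_1$ is orthogonal to $v_2=\mu(r_1-w_1)$, which
is a nonzero real multiple of $\mu v_1$. So $r_2=w_3$ and $w_4=\mu w_3$, and the run repeats
itself with multiplier $-i\zeta\mu/\bar\lambda$. The squared modulus of the multiplier is
\[
\frac{1+\zeta^2/3+\zeta^4/9}{1+\zeta^2/9}>1 .
\]
The angles between the lines of consecutive columns are alternately $\arg\mu$ and
$\arctan(\zeta/3)$. Both are less than $2\zeta$, so Lemma~\ref{lem:collapse} applies.

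In all three cases $v_1$ and $v_2$ are independent, so $r_2=0$ without the safeguard.
\end{proof}

\section{Convergence for small thresholds}\label{sec:small}

The thresholds above are now shown to be of the right size. The following condition
excludes stagnation.

\begin{assumption}\label{a:def}
There is $\delta>0$ such that $S\succeq\delta I$ or $S\preceq-\delta I$.
\end{assumption}

This holds with $\delta=1-\kappa$ if $L\le\kappa<1$, and it holds in every example above.
Set
\[
\tau=Lc_s/\sqrt\delta,\qquad \ns z=|(z,Sz)|^{1/2},\qquad s_k=|\cos(r_{k-1},v_k)| .
\]
Note that $\sqrt\delta\nr z\le\ns z\le\sqrt{1+L}\nr z$. For a linear problem, either the run
reaches $x^*$, in which case $\rho=0$, or every $r_k$ is nonzero. In the latter case every
$v_k$ is nonzero too, by \eqref{eq:lin}. Only this case needs to be considered in the next
subsection.

\subsection{Unlimited depth}

\begin{lemma}\label{lem:mean}
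Let the problem be linear, let Assumption~\ref{a:def} hold, and let $m=\infty$. If no $r_k$
vanishes, then
\begin{align}\label{eq:mean}
\limsup_{k\to\infty}\,(s_2s_3\cdots s_k)^{1/k}\le c_s .
\end{align}
Under selection, moreover, $|\cos(r_i,v_{k+1})|\le c_s+o(1)$ for $i=k-1,k$, as
$k\to\infty$.
\end{lemma}

\begin{proof}
The unit vectors $\hat v_j=v_j/\nr{v_j}$ form a totally bounded set, so
$\min_{j\le k-1}\nr{\hat v_{k+1}-\hat v_j}\to0$. Together with \eqref{eq:near}, this proves
the last statement, and hence \eqref{eq:mean} under selection.

Under deletion, let $V_k\le1$ be the volume spanned by the $\hat v_j$, $j\in I_k$, and let
$\ell_k$ be the number of columns removed at stage $k$. Let $\tilde V_k$ be the volume
spanned by all the normalized candidates. Since $r_{k-1}$ is orthogonal to the columns kept
at stage $k-1$, it holds that $\tilde V_k\ge s_kV_{k-1}$. On the other hand, $\tilde V_k$ is
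the product of the tested sines. The sines of the removed columns are below $c_s$, and
removal cannot decrease the others. Hence
\[
s_kV_{k-1}\le c_s^{\ell_k}V_k .
\]
At most $n$ columns are ever kept, and $V_1=1$. Multiplying these inequalities gives
$s_2\cdots s_k\le c_s^{k-n}$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\kappa>0$ and $c_s^2+\kappa^2<1$. There is $\rho_0<\kappa$, depending only on $\kappa$
and $c_s$, such that $\rho\le\rho_0$ for every run with $m=\infty$ on a linear problem with
$L\le\kappa$.
\end{theorem}

\begin{proof}
Let $t_k=\nr{r_k}/(\kappa\nr{r_{k-1}})\in(0,1]$. Fix $k\ge3$, and scale so that
$\nr{r_{k-1}}=1$. Then $\nr{w_k}\le1/t_{k-1}$ and $\nr{w_{k+1}}\le\kappa$, so
\eqref{eq:lin} gives
\begin{align}\label{eq:crude}
s_k\ge(1-\kappa)t_{k-1}/2 .
\end{align}
By \eqref{eq:ls},
\[
\nr{w_k-r_{k-1}}^2\le t_{k-1}^{-2}-1,\qquad
\nr{w_{k+1}-r_k}^2\le\kappa^2(1-t_k^2),\qquad (r_k,w_k)=\kappa^2t_k^2 .
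\]
It follows that, as $t_{k-1}t_k\to1$, both $-(r_{k-1},v_k)$ and $\nr{v_k}^2$ tend to
$1-\kappa^2$, with errors controlled by $\kappa$ and $t_{k-1}t_k$ alone. Fix $c$ with
$c_s<c<\sqrt{1-\kappa^2}$. There is then $t_*=t_*(\kappa,c)\in(0,1)$ such that $s_k\ge c$
whenever $t_{k-1}t_k\ge t_*$.

Choose $A>1$ with $t_*^{A-1}\le(1-\kappa)/2$. Using \eqref{eq:crude} when
$t_{k-1}t_k<t_*$ shows that $s_k\ge c\,(t_{k-1}t_k)^A$ in all cases. Taking products and
applying \eqref{eq:mean} yields $c_s\ge c\,(\rho/\kappa)^{2A}$. So
$\rho_0=\kappa(c_s/c)^{1/(2A)}$ is admissible.
\end{proof}

The next lemma is the source of the square root in $\tau$. It converts near-orthogonality
into a decrease in the norm $\ns{\cdot}$.

\begin{lemma}\label{lem:step}
Let Assumption~\ref{a:def} hold. Suppose $(r_k,Mr_{k-1})=\nr{r_k}^2>0$, and
\[
|(r_i,Md_k)|\le\eta\ns{r_i}\nr{d_k},\qquad i=k-1,k .
\]
Then $\ns{r_k}\le\eta\nr{d_k}$ and $\nr{d_k}\le\max\{2,4\eta\}\ns{r_{k-1}}$.
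\end{lemma}

\begin{proof}
The first hypothesis gives $(r_k,Md_k)=-(r_k,Sr_k)$, and so the first bound. Next,
\begin{align*}
\nr{d_k}^2&=(d_k,Md_k)+(d_k,Sd_k)\\
&=-(r_{k-1},Md_k)-2(r_k,Sr_{k-1})+(r_{k-1},Sr_{k-1})\\
&\le3\eta\ns{r_{k-1}}\nr{d_k}+\ns{r_{k-1}}^2 .
\end{align*}
Thus $t=\nr{d_k}/\ns{r_{k-1}}$ satisfies $t^2\le3\eta t+1$. If $t>2$, then
$t\le3\eta+1/2$, which forces $\eta>1/2$ and $t\le4\eta$.
\end{proof}

\begin{theorem}\label{thm:tau}
Let the problem be linear, let Assumption~\ref{a:def} hold, and let $m=\infty$. Under
selection, if $\tau<1/2$ then every run satisfies
\[
\rho\le\min\Big\{2\tau,\ \frac{4Lc_s}{1-2\tau}\Big\}<1 .
\]
Under either rule, every run satisfies $\rho\le L(1+L)c_s/\delta$.
\end{theorem}

\begin{remark}\label{rem:tau}
The constant $1/2$ cannot be replaced by any number above one. In Lemma~\ref{lem:hopf},
$\delta=a-1$ and $L=|\mu|$, so divergence occurs whenever $\tau>\sqrt a$, and $a$ can be
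arbitrarily close to one.

For contractions with $\kappa$ near one, the transition under selection is abrupt. The
threshold $c_s=\sqrt{1-\kappa}/4$ guarantees $\rho\le2\sqrt{1-\kappa}$, while
$c_s=\sqrt{2(1-\kappa)}$ allows $\rho=\kappa$.
\end{remark}

\begin{proof}
Fix $\eta_0\in(\tau,1/2)$. By Lemma~\ref{lem:mean} and \eqref{eq:lin},
\begin{align}\label{eq:late}
|(r_i,Md_k)|\le(Lc_s+o(1))\nr{r_i}\nr{d_k},\qquad i=k-1,k .
\end{align}
For large $k$, Lemma~\ref{lem:step} therefore applies with $\eta=\eta_0$. It gives
$\nr{d_k}\le2\ns{r_{k-1}}$ and $\ns{r_k}\le2\eta_0\ns{r_{k-1}}$. Hence $\rho\le2\tau$.

For large $i$, the same bounds show
\[
\nr{r_i}\le\sum_{j>i}\nr{d_j}\le\frac{2\ns{r_i}}{1-2\eta_0}.
\]
Inserting this in \eqref{eq:late} allows any $\eta>2Lc_s/(1-2\tau)$ for large $k$. If such
an $\eta$ can be taken below $1/2$, the second entry of the minimum follows. Otherwise that
entry is at least one, and there is nothing to prove.

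Under either rule, \eqref{eq:lin} gives
$\delta\nr{r_k}\le s_{k+1}\nr{v_{k+1}}\le s_{k+1}L(1+L)\nr{r_{k-1}}$. The last statement
follows from \eqref{eq:mean}.
\end{proof}

\begin{corollary}\label{cor:dich}
Call $c_s>0$ safe for $(\kappa,\sigma)$ if every run with $m=\infty$ and
$\beta\in[1/2,1]$ converges, on every linear problem with these constants. A safe threshold
exists if $\kappa^2<1+\sigma^2$. None exists if $\kappa^2>1+\sigma^2$.
\end{corollary}

\begin{proof}
Since $-2(z,Jz)=\nr z^2+\nr{Jz}^2-\nr{g'z}^2$, in the first case Assumption~\ref{a:def}
holds with $\delta=(1+\sigma^2-\kappa^2)/4$. Also $L\le\max\{1,\kappa\}$, so
Theorem~\ref{thm:tau} applies. The second case is part 2 of Theorem~\ref{thm:div}.
\end{proof}

\subsection{Finite depth}

The preceding bounds are asymptotic, and they use the finite dimension of the space. For
discretized compact operators, the number of large singular values matters more than the
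dimension, as it does for GMRES with a few outlying eigenvalues \cite{CIKM}. The same
scaling of $c_s$ is sufficient in that setting.

\begin{theorem}\label{thm:finite}
Let $\beta=1$ and $S\succeq\delta I$ with $\delta>0$, and use selection. Let $p\ge1$ be an
integer. Suppose that $\tau\le1/(100\sqrt p)$, and that at most $p$ singular values of $M$
exceed $1/(100\sqrt p)$. Set
\[
\Lambda=1+40L\sqrt{p/\delta},\qquad N=\lceil10p\log_2\Lambda\rceil,
\]
and let $m\ge N$. If the problem is linear, then every run satisfies
\begin{align}\label{eq:block}
\nr{w_{k+N+2}}\le2^{-(N+1)}\nr{w_{k+1}},\qquad k\ge1 .
\end{align}
If it is nonlinear and $m<\infty$, then \eqref{eq:block} holds for all $x_0$ sufficiently
close to $x^*$.
\end{theorem}

\begin{remark}
The norm $L$ may exceed one. For linear contractions with a fixed $p\ge2$, the theorem
reduces the residual by a factor $\eps$ in
$\bigo\big(\log\frac1{1-\kappa}+\log\frac1\eps\big)$ steps, in any dimension. If instead
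$\tau\ge\sqrt2$, with $L=\kappa$ and $\delta=1-\kappa$, then Theorem~\ref{thm:picard} gives
a member of the same class that needs $\log\eps/\log\kappa$ steps. A constant factor in
$c_s$ thus changes the dependence on $1/(1-\kappa)$ from logarithmic to linear.
\end{remark}

\begin{proof}
Let $\nu=1/(100\sqrt p)$, and write $M=M_0+M_1$, where $M_0$ has rank at most $p$ and
$\nr{M_1}\le\nu$. On the nullspace of $M_0$, $(z,Sz)\ge\nr z^2/2$. So the spectral projector
$Q$ of $S$ for the interval $[0,1/2)$ has rank at most $p$. Consequently
\[
S^{-1/2}M=B_0+B_1,\qquad B_1=(I-Q)S^{-1/2}M_1,
\]
where $B_0$ has rank at most $2p$. With $\eps_0=1/(40\sqrt p)$, it holds that
$\tau+\nr{B_1}\le(1+\sqrt2)\nu\le\eps_0$.

Consider first a linear problem. It may be assumed that $r_k,\ldots,r_{k+N}$ are nonzero.
Then so are $d_{k+1},\ldots,d_{k+N}$, since $(r_i,Md_i)=-\ns{r_i}^2$. Define
\[
y_i=\frac{S^{1/2}r_i}{\ns{r_i}},\qquad
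z_j=\frac{B_0d_{k+j}}{\nr{d_{k+j}}},\quad j=1,\ldots,N .
\]
Then $\nr{y_i}=1$ and $\nr{z_j}\le L/\sqrt\delta+\eps_0=\Lambda\eps_0$, and
\begin{align}\label{eq:lowrank}
\left|\frac{(r_i,Md_{k+j})}{\ns{r_i}\nr{d_{k+j}}}-(y_i,z_j)\right|\le\nr{B_1}.
\end{align}
Let $i\in\{k+j-1,k+j\}$ and $1\le l\le j-2$. The vector $Md_{k+l}=v_{k+l+1}$ is a candidate
at stage $i$. So \eqref{eq:near} and \eqref{eq:lowrank} give $|(y_i,z_l)|\le\eps_0$.

Apply Lemma~\ref{lem:det} of the appendix with $q=2p$, and then \eqref{eq:lowrank} again.
This shows that Lemma~\ref{lem:step} holds at stage $k+j$ with
$\eta=(\sqrt3/40)\sqrt{u_j}$, where $u_j\ge1$ and $\prod u_j\le e^N\Lambda^{8p}$. Hence
$\ns{r_{k+j}}\le(\sqrt3/20)u_j\ns{r_{k+j-1}}$. As $e\sqrt3/20<1/4$,
\[
\nr{w_{k+N+2}}\le L\sqrt{\frac{1+L}{\delta}}\;4^{-N}\Lambda^{8p}\nr{w_{k+1}} .
\]
Here $L/\sqrt\delta\le\Lambda/40$, and $\sqrt{1+L}\le\Lambda$ because $\delta\le1+L$. By the
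choice of $N$,
\begin{align}\label{eq:slack}
\nr{w_{k+N+2}}\le\tfrac1{40}\Lambda^{10p}4^{-N}\nr{w_{k+1}}
\le\tfrac1{20}\,2^{-(N+1)}\nr{w_{k+1}} .
\end{align}

The derivation of \eqref{eq:slack} used only \eqref{eq:ls}, \eqref{eq:near} and
$w_{j+2}=Mr_j$, as relations among $w_{k+1},\ldots,w_{k+N+2}$ and $r_k,\ldots,r_{k+N}$.
These relations are preserved by scaling and by limits.

Now let the problem be nonlinear, and suppose $x_0,\ldots,x_k$ lie within a small distance
$R$ of $x^*$. By Lemma~\ref{lem:exp}, the next $N+1$ iterates lie within $C\nr{w_{k+1}}$ of
$x^*$, and the vectors just listed are $\bigo(\nr{w_{k+1}})$. They satisfy the first two
relations exactly, and the third up to $\bigo(R\nr{w_{k+1}})$. If \eqref{eq:block} failed
along a sequence of such runs with $R\to0$, then dividing by $\nr{w_{k+1}}$ and passing to a
convergent subsequence would contradict \eqref{eq:slack}. So \eqref{eq:block} holds at
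stage $k$ for some fixed $R>0$, independent of $k$ and of the run.

Finally, choose $x_0$ so that $x_0$ and $x_1$ lie within $R$ of $x^*$, and
$C\nr{w_2}\le R$. Induction over $k=1,N+2,2N+3,\ldots$ keeps all iterates within $R$ of
$x^*$, which proves the result.
\end{proof}

\subsection{Practical guidance based on the theory}

A threshold that is fixed in advance cannot suit all problems. If the safeguard is to
preserve acceleration in the worst case, $c_s$ should be of order $\sqrt\delta/L$ or
smaller once the iteration is nearly linear. For a slow contraction this means order
$\sqrt{1-\kappa}$. This gives a quantitative target for the decreasing thresholds used in
\cite{PRf}. The failures constructed here have an observable signature: only one column is
kept for many consecutive steps, while the residual decreases slowly or not at all.

There is also a consequence for the analysis. With $c_t=\sqrt{1-c_s^2}$, the a priori
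constants in the higher order terms of \cite{PR} are at least $\sigma^{-1}c_s^{1-m}$. By
Theorem~\ref{thm:picard}, any threshold that guarantees an improvement on the factor
$\kappa$ therefore makes these constants at least $\sigma^{-1}(1-\kappa^2)^{(1-m)/2}$.

\section{Examples}\label{sec:ex}

Both examples are exact, and use $\beta=1$ and $c_s=0.25$.

\subsection{Jacobi iteration for the Poisson equation}

For the five-point Dirichlet Laplacian on the unit square with mesh width $h$, the Jacobi
matrix is symmetric with simple extreme eigenvalues $\pm\cos\pi h$. The condition
$c_s^2+\kappa^2>1$ becomes $\sin\pi h<0.25$, which holds for $h\le1/13$. By
Theorem~\ref{thm:open}, on each such mesh there is an open set of initial iterates from
which safeguarded AA needs order $h^{-2}\log(1/\eps)$ steps, at any depth. Without the
safeguard, unlimited depth needs $\bigo(h^{-1}\log(1/\eps))$ steps from every initial
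iterate, by the equivalence with GMRES \cite{WN} and the Chebyshev bound.

\subsection{A weakly unstable pair of eigenvalues}

Let
\[
g(x)=\frac1{15}\begin{pmatrix}16&-4\\4&16\end{pmatrix}x ,
\]
which has Lipschitz constant below $1.1$. In complex notation, $w_1=1$ gives
\[
w_2=\frac{16+4i}{15},\qquad r_1=\frac{16-4i}{17},\qquad w_3=\frac{16}{15}.
\]
The columns $v_1=(1+4i)/15$ and $v_2=-4i/15$ have direction sine $1/\sqrt{17}<0.25$. Keeping
both would give the exact solution at the next step. The safeguard discards $v_1$, so
$r_2=w_3$, and the residual grows by $16/15$ every two steps.

\section{Conclusion}

The safeguard that justifies the one-step bounds of \cite{PR} also limits how much those
bounds can be improved. For linear contractions, no depth guarantees acceleration when
$c_s^2+\kappa^2>1$, and unlimited depth guarantees it asymptotically when
$c_s^2+\kappa^2<1$. For noncontractive operators, every positive threshold can turn finite
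termination into divergence. For definite linear problems under selection with unlimited
depth, the critical value of $Lc_s/\sqrt\delta$ lies between $1/2$ and $1$.

Three questions are not settled here. One is the exact critical value. Another is whether
convergence under deletion has the same square-root scaling. The last is whether a small
$\tau$ retains the Chebyshev iteration count for all symmetric contractions, without an
assumption on their singular values.

\appendix
\section{Appendix}

The lemma used in Theorem~\ref{thm:finite} rests on a determinant argument of the kind used
for ellipsoidal rounding in \cite{Kha}.

\begin{lemma}\label{lem:det}
Let $\eps_0>0$, $\Lambda\ge1$ and $q\ge1$. Let $z_1,\ldots,z_N$ lie in a subspace $V$ of
dimension at most $q$, with $\nr{z_j}\le\Lambda\eps_0$. There are numbers $u_j\ge1$, with
$\prod_{j=1}^Nu_j\le e^N\Lambda^{4q}$, that have the following property. If $|(y,z_l)|\le\eps_0$
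for all $1\le l\le j-2$ and $\nr y\le1$, then
\[
\eps_0+|(y,z_j)|\le\eps_0\sqrt{(q+1)u_j}.
\]
\end{lemma}

\begin{proof}
By projecting, it may be assumed that $y\in V$. Define positive definite operators on $V$ by
\[
G_{-1}=G_0=\eps_0^2I,\qquad G_j=\frac{qG_{j-2}+z_jz_j^\top}{q+1}.
\]
Set $h_j=(z_j,G_{j-2}^{-1}z_j)^{1/2}$ and $u_j=1+h_j^2/q$. The operator $G_{j-2}$ is a convex
combination of $\eps_0^2I$ and the $z_lz_l^\top$ with $l\le j-2$. Hence
$(y,G_{j-2}y)\le\eps_0^2$. Two applications of the Cauchy--Schwarz inequality give
\[
\eps_0+|(y,z_j)|\le\eps_0(1+h_j)\le\eps_0\sqrt{(q+1)u_j}.
\]

To bound the product, note that
\[
\det G_j=\Big(\frac q{q+1}\Big)^{\dim V}u_j\det G_{j-2}\ge e^{-1}u_j\det G_{j-2},
\]
and that $G_j\preceq\Lambda^2\eps_0^2I$. The product therefore telescopes to give
\[
\prod_{j=1}^Nu_j\le e^N\,\frac{\det G_N\det G_{N-1}}{\det G_0\det G_{-1}}
\le e^N\Lambda^{4q}. \qedhere
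\]
\end{proof}

\end{document}
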